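# A Short Proof and a Correction of Strauss's Uniqueness Theorem in Linear Semi-infinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strauss characterized the linear semi-infinite programs that have a unique solution for all continuous, or continuously differentiable, right-hand sides satisfying the Slater condition. We give a short, self-contained proof of the multiplier form of his criterion, for compact index sets that are convex bodies in the differentiable case. The difficult step, the construction of a smooth majorant, becomes one formula and a product. The inequality form of the criterion is sufficient but, as printed, not necessary, and we give a counterexample. It becomes necessary when imposed on finite sets of zeros. It is also necessary as printed if every right-hand side satisfies the Slater condition and, in the differentiable case, the boundary is piecewise smooth in a sense specified below.

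## Introduction

Fix a nonempty compact set $K\subset\mathbb R^d$ and integers $m\ge1$ and $0\le m_1\le m$. If $m_1<m$, assume that $K$ is convex with nonempty interior. For $i=1,\dots,n$, let $u_i^j$ and $f_j$ belong to $C(K)$ when $j\le m_1$ and to $C^1(K)$ when $m_1<j\le m$. Let $\mathbf p\in\mathbb R^n\setminus\{\mathbf 0\}$.

**Problem I.** *Among all $\mathbf a\in\mathbb R^n$ with*
$$\sum_{i=1}^n a_iu_i^j(x)\le f_j(x),\qquad x\in K,\quad j=1,\dots,m,$$
*find one for which $\mathbf p\cdot\mathbf a$ is least.*

The *Slater condition* asks that some $\mathbf a$ satisfy all these inequalities strictly. The main theorem of Strauss [11] describes, in terms of $\mathbf p$ and the $u_i^j$ alone, when the solution is unique for all right-hand sides satisfying this condition. It has an inequality form [11, Theorem 1.5] and a multiplier form [11, Corollary 1.6]. The case of one continuous constraint family is due to Nürnberger [4, 5]. The differentiable theory comes from the work of Pinkus and Strauss on one-sided $L_1$-approximation [6, 7]. Kroó and Schmidt [3] developed a related theory for constrained Chebyshev approximation.

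The hard step is to find a differentiable function that dominates a given $|v|$ and vanishes at prescribed points. Strauss calls this construction difficult and refers to [6, 7] instead of carrying it out. Here formula (2) does it for one point, and multiplication does it for several. No boundary charts, partitions of unity or smoothness of $\partial K$ are needed. The resulting function has no other zeros, and this yields the Slater condition for it, a point not checked in [11]. The only results we quote are basic facts about convex sets in $\mathbb R^n$ [9]: separation, Carathéodory's theorem, and Farkas' lemma for finitely many vectors.

One part of the printed theorem cannot be proved, because it is false. The "only if" part of [11, Theorem 1.5] rests on [11, Lemma 1.4], whose proof identifies a convex cone with its closure. Example 1.6 refutes both. We prove the following.

- The multiplier form and the "if" part of the inequality form hold with no added hypothesis.
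- The inequality form is an equivalence, again with no added hypothesis, if it is imposed on finite sets of zeros.
- The inequality form is an equivalence as printed whenever the cones in question are closed. With piecewise smoothness understood as in Section 1, this covers the case $m=1$ studied in [11, Section 2].

The outline of the argument is that of [11]: pass to the midpoint of two solutions in one direction, and use a majorant as right-hand side in the other. Lemma 1.1 is classical, and smoothing $|r|$ by $\sqrt{r^2+g^2}$ is a familiar device. The contributions offered here are the short proof of Lemma 1.3(b), including boundary points, and the correction. Our description of [3–7, 10] follows [11]; we have not compared formula (2) with the texts of those works.

Section 1 contains the proof and the counterexample. Section 2 shows that the same two lemmas give the characterizations in [11] of the dimension of the solution set for $m=1$.

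## 1. A General Criterion for Uniqueness

Let $T$ be the disjoint union of $m$ copies $K_1,\dots,K_m$ of $K$. Let $X$ be the algebra of continuous real functions on $T$ that are $C^1$ on $K_j$ for $j>m_1$. The $f_j$ form a single function $f\in X$. Define $\mathbf u:T\to\mathbb R^n$ by $\mathbf u=(u_1^j,\dots,u_n^j)$ on $K_j$, and put $v_{\mathbf a}=\mathbf a\cdot\mathbf u\in X$. The constraints now read $v_{\mathbf a}\le f$.

We write $Z(v)$ for the zero set of $v$. By $\operatorname{cone}M$ we mean the set of finite nonnegative combinations of elements of $M$, including $\mathbf 0$; no closure is taken. As in [11], let
$$\mathbf P=\{\mathbf p\ne\mathbf 0:\ \mathbf p\cdot\mathbf b>0\text{ whenever }\mathbf b\ne\mathbf 0\text{ and }v_{\mathbf b}\le0\}.$$

The following observation is used twice. For continuous functions $h\ge0$ and $w$ on $T$,
$$w<0\text{ on }Z(h)\quad\Longrightarrow\quad\varepsilon w<h\text{ on }T\text{ for small }\varepsilon>0.\tag{1}$$
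Indeed, $h$ is bounded away from zero on the compact set $\{w\ge0\}$.

We begin with existence and the Kuhn–Tucker condition (see [2]), with proofs.

**Lemma 1.1.** *Let $\mathbf p\in\mathbf P$, and let $f\in X$ satisfy the Slater condition. Then Problem I has a solution, and every solution $\mathbf a^*$ satisfies $-\mathbf p\in\operatorname{cone}\mathbf u(Z(f-v_{\mathbf a^*}))$.*

*Proof.* An unbounded minimizing sequence would give, after normalization and passage to a subsequence, a unit vector $\mathbf b$ with $v_{\mathbf b}\le0$ and $\mathbf p\cdot\mathbf b\le0$. Since $\mathbf p\in\mathbf P$, minimizing sequences are therefore bounded, and a solution exists.

Put $A=Z(f-v_{\mathbf a^*})$. Suppose the compact convex hull of $\{\mathbf p\}\cup\mathbf u(A)$ misses $\mathbf 0$. Separation gives $\mathbf b$ with $\mathbf p\cdot\mathbf b<0$ and $v_{\mathbf b}<0$ on $A$. By (1), $\mathbf a^*+\varepsilon\mathbf b$ is feasible for small $\varepsilon>0$, contradicting optimality. Hence some finite convex combination $\lambda_0\mathbf p+\sum\lambda_s\mathbf u(s)$, with $s\in A$, equals $\mathbf 0$. For a Slater point $\tilde{\mathbf a}$ we have $(\tilde{\mathbf a}-\mathbf a^*)\cdot\mathbf u<0$ on $A$, which rules out $\lambda_0=0$. Divide by $\lambda_0$. ∎

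Next we describe the zeros that matter for differentiable constraints. For $y\in K$, the inward normals form the convex cone
$$N(y)=\{\alpha\in\mathbb R^d:\ \alpha\cdot(x-y)\ge0\text{ for all }x\in K\}.$$
A direction is *tangent* at $y$ if it is orthogonal to $N(y)$. At an interior point every direction is tangent, and at a smooth boundary point we get the usual tangent hyperplane. At corners tangency is two-sided. This is required in [11] as well, since the proof there uses that a nonnegative function has vanishing tangential derivatives at its zeros.

**Definition 1.2.** For $v\in C^1(K)$, let $Z_1(v)$ be the set of zeros of $v$ at which its derivatives in all tangent directions vanish. Since the linear span of $N(y)$ is $N(y)-N(y)$, this means
$$Z_1(v)=\{y\in K:\ v(y)=0,\ \nabla v(y)\in N(y)-N(y)\}.$$
For $v\in X$, let $Z_*(v)\subset T$ be the union of the sets $Z(v|_{K_j})$ for $j\le m_1$ and $Z_1(v|_{K_j})$ for $j>m_1$.

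**Lemma 1.3.** *Let $v\in X$.*

(a) *If $f\in X$ and $f\ge|v|$, then $Z(f)\subset Z_*(v)$.*

(b) *For every nonempty finite $S\subset Z_*(v)$ there is an $f\in X$ with $f\ge|v|$ and $Z(f)=S$.*

*Proof.* (a) If $f(y)=0$, then $v(y)=0$ and both $f+v$ and $f-v$ have a minimum at $y$. If $y\in K_j$ with $j>m_1$, convexity of $K$ puts their gradients at $y$ in $N(y)$. The difference of these gradients is $2\nabla v(y)$.

(b) We first find, for each $y\in S$, a function $f_y\in X$ with $f_y\ge|v|$ and $Z(f_y)=\{y\}$. Let $y\in K_j$. Outside $K_j$ put $f_y=1+\max_T|v|$. If $j\le m_1$, put $f_y(x)=|v(x)|+|x-y|$ on $K_j$.

If $j>m_1$, write $\nabla v(y)=\alpha-\beta$ with $\alpha,\beta\in N(y)$. On $K_j$ let $r(x)=v(x)-(\alpha-\beta)\cdot(x-y)$, and put
$$f_y(x)=(\alpha+\beta)\cdot(x-y)+\sqrt{r(x)^2+|x-y|^4}.\tag{2}$$
The first term is at least $|(\alpha-\beta)\cdot(x-y)|$. The second, call it $\rho(x)$, is at least $|r(x)|$ and vanishes only at $y$. So $f_y\ge|v|$ and $Z(f_y)=\{y\}$. Since $r(y)=0$ and $\nabla r(y)=0$, we have $\rho(x)=o(|x-y|)$, so $\nabla\rho(y)=0$. For $x\ne y$,
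$$|\nabla\rho(x)|=\frac{\bigl|r(x)\nabla r(x)+2|x-y|^2(x-y)\bigr|}{\rho(x)}\le|\nabla r(x)|+2|x-y|,$$
which tends to $0$ as $x\to y$. Thus $f_y\in X$.

Now multiply these functions. At any point at most one of them vanishes. Hence the continuous function $g=\max_{y\in S}\prod_{z\in S\setminus\{y\}}f_z$ has a positive minimum $\gamma$ on $T$. Since $\prod_{y\in S}f_y\ge g|v|$, the function $f=\gamma^{-1}\prod_{y\in S}f_y$ has the required properties. ∎

For $\mathbf a\in\mathbb R^n$ put
$$G(\mathbf a)=\operatorname{cone}\mathbf u(Z_*(v_{\mathbf a})).$$

**Theorem 1.4.** *For $\mathbf p\in\mathbf P$ the following are equivalent.*

(i) *Problem I has exactly one solution for every $f\in X$ satisfying the Slater condition.*

(ii) *$-\mathbf p\notin G(\mathbf a)$ for every $\mathbf a\ne\mathbf 0$.*

(iii) *For every $\mathbf a\neq\mathbf 0$ and every finite $S\subset Z_*(v_{\mathbf a})$ there is a $\mathbf b$ with $v_{\mathbf b}\le0$ on $S$ and $\mathbf p\cdot\mathbf b<0$.*

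*Proof.* (ii) ⇒ (i). A solution exists by Lemma 1.1. Suppose there are two, and write them as $\mathbf a^*\pm\mathbf a$ with $\mathbf a\ne\mathbf 0$. Then $\mathbf a^*$ is a solution and $f-v_{\mathbf a^*}\ge|v_{\mathbf a}|$. Lemmas 1.1 and 1.3(a) give
$$-\mathbf p\in\operatorname{cone}\mathbf u(Z(f-v_{\mathbf a^*}))\subset G(\mathbf a),$$
contrary to (ii).

(i) ⇒ (ii). Suppose $-\mathbf p\in G(\mathbf a)$ with $\mathbf a\ne\mathbf 0$. By Carathéodory's theorem, a nonzero element of a cone is a positive combination of linearly independent generators. Thus
$$-\mathbf p=\sum_{s\in S}\lambda_s\mathbf u(s),\qquad\lambda_s>0,\quad S\subset Z_*(v_{\mathbf a}),$$
with the $\mathbf u(s)$ linearly independent. Lemma 1.3(b) gives $f\in X$ with $f\ge|v_{\mathbf a}|$ and $Z(f)=S$. By independence, some $v_{\mathbf c}$ equals $-1$ on $S$, so $f$ satisfies the Slater condition by (1). Every feasible $\mathbf b$ has $v_{\mathbf b}\le0$ on $S$, and hence
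$$\mathbf p\cdot\mathbf b=-\sum_{s\in S}\lambda_sv_{\mathbf b}(s)\ge0.\tag{3}$$
Both $\mathbf a$ and $-\mathbf a$ are feasible and give equality, contrary to (i).

(ii) ⇔ (iii). By Farkas' lemma, for finite $S$ a vector $\mathbf b$ as in (iii) exists exactly when $-\mathbf p\notin\operatorname{cone}\mathbf u(S)$. The union of these cones is $G(\mathbf a)$. ∎

Carathéodory's theorem also shows that at most $n$ points are needed in (ii). So (i) ⇔ (ii) is [11, Corollary 1.6], without its smoothness assumption on $\partial K$.

We now turn to the printed inequality form. Conditions (a)–(c) of [11, Theorem 1.5] read:

(iv) *For every $\mathbf a\ne\mathbf 0$ there is a $\mathbf b$ with $v_{\mathbf b}\le0$ on all of $Z_*(v_{\mathbf a})$ and $\mathbf p\cdot\mathbf b<0$.*

The term *piecewise smooth boundary* is not defined in [11]. We take it to mean that for each $y\in K$ there are a closed convex cone $Q$ and a local $C^1$ diffeomorphism $\Phi$ of $\mathbb R^d$, with $\Phi(0)=y$, that carries $Q$ near $0$ onto $K$ near $y$. This includes intervals, polytopes, $C^1$ boundaries, and finitely many smooth faces meeting with independent normals.

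**Corollary 1.5.** *Let $\mathbf p\in\mathbf P$. Then* (iv) *implies* (i). *The converse holds if the cones $G(\mathbf a)$, $\mathbf a\ne\mathbf 0$, are closed. They are closed if every $f\in X$ satisfies the Slater condition and either $m_1=m$ or $K$ has piecewise smooth boundary.*

*Proof.* By separation, (iv) says that $-\mathbf p\notin\overline{G(\mathbf a)}$ for all $\mathbf a\ne\mathbf 0$. Comparison with (ii) proves the first two assertions.

For the third, we check that $Z_*(v)$ is closed. Only $Z_1(v)$ needs an argument. Let $y_k\in Z_1(v)$ converge to $y$, let $\tau$ be tangent at $y$, and write $y_k=\Phi(z_k)$ for large $k$. The tangent directions at a point form the largest subspace in the tangent cone there, and $D\Phi$ maps tangent cones onto tangent cones. Hence $\sigma=D\Phi(0)^{-1}\tau$ lies in $Q\cap(-Q)$, so it is tangent to $Q$ at every point. Therefore $\nabla v(y_k)\cdot D\Phi(z_k)\sigma=0$. In the limit, $\nabla v(y)\cdot\tau=0$ and $v(y)=0$, as required.

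The Slater condition for $f=0$ gives $\mathbf c$ with $\mathbf c\cdot\mathbf u<0$ on $T$. So the convex hull $D$ of $\mathbf u(Z_*(v_{\mathbf a}))$ is compact and misses $\mathbf 0$. If $t_k\mathbf q_k$ converges, with $t_k\ge0$ and $\mathbf q_k\in D$, then $(t_k)$ is bounded, and passing to a subsequence shows that the limit lies in $G(\mathbf a)$. Thus $G(\mathbf a)$ is closed. ∎

Without an added hypothesis, (i) does not imply (iv).

**Example 1.6.** Let $K=[0,1]$, $n=m=3$ and $\mathbf p=(-1,0,0)$, with any $m_1$. We maximize $a_1$ subject to
$$a_1x+a_2x^2\le f_1(x),\qquad a_3-a_2\le f_2(x),\qquad-a_3\le f_3(x),\qquad x\in[0,1].$$

*The vector $\mathbf p$ lies in $\mathbf P$.* If $v_{\mathbf b}\le0$, then $\mathbf p\cdot\mathbf b=-b_1\ge b_2\ge b_3\ge0$. So $\mathbf p\cdot\mathbf b>0$ unless $\mathbf b=\mathbf 0$.

*Condition* (i) *holds.* The Slater condition forces $f_1(0)>0$. For given $a_2$, the largest $a_1$ allowed by the first constraint is therefore
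$$\varphi(a_2)=\min_{0<x\le1}\Bigl(\frac{f_1(x)}{x}-a_2x\Bigr).$$
The minimum is attained at a positive $x$, so $\varphi$ is strictly decreasing. Put $\mu_j=\min f_j$. The other two constraints say that $a_2\ge a_3-\mu_2$ and $a_3\ge-\mu_3$. Hence the only solution is $a_3=-\mu_3$, $a_2=-\mu_2-\mu_3$, $a_1=\varphi(a_2)$.

*Condition* (iv) *fails.* For $\mathbf a=(0,0,1)$ the function $v_{\mathbf a}$ vanishes identically on $K_1$, so $K_1\subset Z_*(v_{\mathbf a})$. But $b_1x+b_2x^2\le0$ on $[0,1]$ implies $b_1\le0$, that is, $\mathbf p\cdot\mathbf b\ge0$.

*Remark.* The vector $-\mathbf p$ lies in the closure of $\operatorname{cone}\{(x,x^2,0):0\le x\le1\}$ but not in the cone itself. This is where [11, Lemma 1.4] fails. The cone is a standard example, and the need for closedness in infinite versions of Farkas' lemma is well known; see Duffin and Karlovitz [1] and the recent account [8].

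## 2. The Case $m=1$

In this section $m=1$, the functions $u_1,\dots,u_n$ are linearly independent, and their span contains a strictly positive function. Thus $X$ is $C(K)$ or $C^1(K)$, and every $f\in X$ satisfies the Slater condition. Theorem 1.4 and Corollary 1.5 immediately give [11, Theorem 2.1] as printed.

**Corollary 2.1.** *Let $\mathbf p\in\mathbf P$, and if $X=C^1(K)$ let $K$ have piecewise smooth boundary. Then* (i), (ii) *and* (iv) *are equivalent.*

Let $E(\mathbf p,f)$ be the convex set of solutions of Problem I. The next statement combines Theorems 2.7, 2.11 and 2.13 of [11]. The last two are deduced there from results on $L_1$-approximation in [6, 10]. No smoothness of $\partial K$ is needed here.

**Theorem 2.2.** *For $0\le k\le n-1$ the following are equivalent.*

(a) *$\dim E(\mathbf p,f)\le k$ for all $\mathbf p\in\mathbf P$ and all $f\in X$.*

(b) *For all linearly independent $\mathbf a^0,\dots,\mathbf a^k$ there is a $\mathbf b\ne\mathbf 0$ such that $v_{\mathbf b}\ge0$ on $K$ and $v_{\mathbf b}=0$ on $A=\bigcap_{l=0}^kZ_*(v_{\mathbf a^l})$.*

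*Proof.* Since the $u_i$ are independent, $H=\operatorname{cone}\mathbf u(K)$ has nonempty interior. By separation, $\mathbf q\in\operatorname{int}H$ exactly when $\mathbf b\cdot\mathbf q>0$ for all $\mathbf b\ne\mathbf 0$ with $v_{\mathbf b}\ge0$. Such $\mathbf b$ exist, so $\mathbf 0\notin\operatorname{int}H$ and $\operatorname{int}H=-\mathbf P$.

The vectors $\mathbf b$ in (b) are the nonzero linear functionals that are nonnegative on $H$ and nonpositive on $\operatorname{cone}\mathbf u(A)$. One exists exactly when the latter cone misses $\operatorname{int}H$. Hence (b) fails if and only if
$$-\mathbf p\in\operatorname{cone}\mathbf u(A)\quad\text{for some }\mathbf p\in\mathbf P\text{ and some independent }\mathbf a^0,\dots,\mathbf a^k.\tag{4}$$

Assume (4), and write $-\mathbf p=\sum_{s\in S}\lambda_s\mathbf u(s)$ with $S\subset A$ finite and $\lambda_s>0$. Lemma 1.3(b) gives a majorant of each $|v_{\mathbf a^l}|$ that vanishes on $S$. Let $f$ be their sum. As in (3), the vectors $\mathbf 0,\mathbf a^0,\dots,\mathbf a^k$ are solutions, so (a) fails.

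Conversely, let $\dim E(\mathbf p,f)>k$, and take $\mathbf a^*$ in the relative interior of $E(\mathbf p,f)$. There are independent $\mathbf a^0,\dots,\mathbf a^k$ with $\mathbf a^*\pm\mathbf a^l\in E(\mathbf p,f)$. Then $f-v_{\mathbf a^*}\ge|v_{\mathbf a^l}|$ for every $l$, and Lemmas 1.1 and 1.3(a) give (4). ∎

*Remark.* By Lemma 1.3(a), $Z(v)=Z_*(v)$ whenever $v\ge0$. So (b) is Property $D^k$ of [11] for $X=C(K)$ and Property $B^k$ for $X=C^1(K)$. The case $k=0$ of the latter is Property B.
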